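# Using Feature Pricing to Turn Random Forests with Short Path Explanations into Shallow Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest can explain a prediction by listing the features on the paths of the trees that won the vote. Since the losing trees are not listed, one might expect forests to have much shorter path explanations than any single tree for the same classifier. We show that, for Boolean features and two classes, the gain in worst-case length is less than a factor of two. If a non-constant forest explains every negative instance in this way with at most $k_0$ features, and every positive one with at most $k_1$, then it is equivalent to a decision tree of depth at most $k_0+k_1-1$. This holds whatever the number and depth of its trees, and improves on the classical bound $k_0k_1$. The factor two is asymptotically attained.

For forests whose trees have depth at most $d$, we obtain the bound $d(k_0+k_1)$ from minimum-size majoritary or path-majoritary reasons, and $5d^2(k_0+k_1)$ from minimum-size sufficient reasons. The factor $d$ is optimal, and $d^2$ is optimal up to $O(\log d)$. Finally, for a pairwise form of the first bound, we determine the best constant under every monotone voting rule. It is below one exactly for weighted majorities.

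## 1 INTRODUCTION

Decision trees and random forests [5] both classify an instance by following paths, and these paths provide abductive explanations: sets of features whose values guarantee the prediction. A tree offers the path it followed, which can often be pruned [10]. A forest offers its *direct reason*, the union of the paths of the trees that voted with the majority. Audemard et al. [2] introduced this notion together with *majoritary reasons*, which force the votes of more than half of the trees.

An explanation is useful only if it is short. Bounia [4] studies the smallest majoritary reason contained in the direct reason, and the problem of computing it for a given forest. We ask a question about the same objects that does not seem to have been raised: **can a forest have much shorter path explanations than every decision tree for the same classifier?**

There are grounds for expecting so. A tree pays for every feature it reads, whereas a forest pays only for the trees that turn out to be right. It can try many lines of reasoning and report the successful ones. For general abductive explanations, such hindsight gives a quadratic gain. If explanations of sizes $k_0$ and $k_1$ suffice for the two classes, then some tree of depth $k_0k_1$ represents the classifier, and this can be necessary [7].

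Two other bounds are known. The depth needed to represent a forest is at most the sum of the depths of its trees [16], which grows with their number. Recently, Kothari, Kovacs-Deak, Wang and Yang [12] bounded decision tree depth in terms of sign degree and rational degree. For a forest of depth-$d$ trees on $n$ features, their result gives depth $O(d^2k\log n)$, provided every instance has a sufficient reason of size at most $k$.

**Contributions and motivation.** First, we show that the product $k_0k_1$ becomes the sum $k_0+k_1-1$ for direct reasons, even if only a bare majority of the paths is counted (Theorem 1). Second, we measure what pruning the paths can add. It gains a factor of at most $d$ for majoritary reasons, and $O(d^2)$ for sufficient reasons (Theorems 2 and 3). The latter removes the factor $\log n$ from the bound above. Third, we give matching examples, up to $O(\log d)$ in the last case, and identify the role of the majority vote (Theorem 4).

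These results give lower bounds on explanation size that hold for all forests representing a classifier. They also show that the instances a forest explains concisely can be classified by reading few features, without computing any explanation.

| Explanation | Depth of an equivalent tree | Tightness |
|---|---|---|
| Paths of a bare majority | $\le k_0+k_1-1$ | exact for all $k_0,k_1\ge1$ |
| Direct reason | $\le k_0+k_1-1$ | asymptotically exact |
| `PminMAJ` or `minMAJ` | $<d(k_0+k_1)$ | the factor $d$ is optimal |
| Minimum-size sufficient reason | $<5d^2(k_0+k_1)$ | optimal up to $O(\log d)$ |

Table 1: Results for a non-constant forest of trees of depth at most $d$, in which every instance of class $b$ has an explanation of size at most $k_b$.

## 2 PRELIMINARIES

**Notations.** A classifier is a map $h:\{0,1\}^n\to\{0,1\}$. Instances $x,y$ are *opposite* if $h(x)\ne h(y)$. A partial instance $z\in\{0,1,*\}^n$ *covers* $x$ if they agree wherever $z$ is defined. A set $S\subseteq[n]$ *fixes* $h$ at $x$ if $h(y)=h(x)$ for every $y$ that agrees with $x$ on $S$. For $w\in\mathbb R^n$, we write $w(S)=\sum_{i\in S}w_i$.

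### 2.1 DECISION TREES AND RANDOM FORESTS

A decision tree tests each feature at most once on a path, and may be a single leaf. We write $V_T(x)$ for the set of features that $T$ tests on $x$, and $D(h)$ for the least depth of a tree representing $h$.

A forest $F$ is a list of $m$ trees, repetitions allowed, and predicts by majority. We assume that $m=2q-1$ is odd, so that $q$ votes win. If $m$ is even and ties go to class 0, as in [4], adding a constant-0 tree preserves the classifier and lengthens no explanation. The trees that vote $F(x)$ on $x$ form the sublist $F^x$.

### 2.2 ABDUCTIVE EXPLANATIONS

**Definition 1.** *For a forest $F$ and an instance $x$:*

- *$\mathrm{dir}(x)$ is the size of the direct reason $\bigcup_{T\in F^x}V_T(x)$;*
- *$\mathrm{quo}(x)$ is the least size of $\bigcup_{T\in M}V_T(x)$, where $M$ consists of $q$ trees of $F^x$ (a quorum);*
- *$\mathrm{maj}(x)$ is the least size of a set that fixes $q$ trees of $F^x$ at $x$;*
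- *$\mathrm{pmaj}(x)$ is the least size of such a set inside the direct reason;*
- *$\mathrm{suf}(x)$ is the least size of a set that fixes $F$ at $x$.*

The last three are the sizes of the reasons called `minMAJ`, `PminMAJ` and `minPI` in [4]. The measure $\mathrm{quo}$ allows surplus trees to be dropped but keeps the remaining paths whole. By definition,
$$\mathrm{suf}\le\mathrm{maj}\le\mathrm{pmaj}\le\mathrm{quo}\le\mathrm{dir}.$$

## 3 PROBLEM FORMULATION

**Main idea.** A tree cannot match the forest on each instance separately. Consider a forest of one-feature and constant trees computing $x_1\vee\dots\vee x_n$. Every instance with a single 1 has a direct reason of size one, yet any equivalent tree reads all $n$ features on one of them. We therefore compare two opposite instances at a time.

**Definition 2.** *Let $T$ represent $h$, and let $x,y$ be opposite. Their separation depth $\mathrm{sep}_T(x,y)$ is the number of internal nodes common to their paths in $T$.*

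**Problem 1.** *Let $\mathrm{size}$ be one of the measures of Definition 1. For a given family of forests, find the least $c$ such that each of them has an equivalent tree $T$ with*
$$\mathrm{sep}_T(x,y)\le c\,\big(\mathrm{size}(x)+\mathrm{size}(y)\big)\quad\text{for all opposite }x,y.\tag{1}$$

**Proposition 1.** *Suppose that a tree equivalent to $F$ satisfies (1).*

1. *For all $k_0,k_1\ge0$, some tree of depth at most $c(k_0+k_1)$ agrees with $F$ on every $x$ with $\mathrm{size}(x)\le k_{F(x)}$. If all instances satisfy this condition, then $D(F)\le c(k_0+k_1)$.*
2. *If $\mathrm{size}(x)$ has mean $k$ under an arbitrary distribution and $0<\varepsilon<1$, then some tree of depth at most $2ck/\varepsilon$ disagrees with $F$ with probability at most $\varepsilon$.*

Thus (1) is informative even when only the instances met in practice have short explanations. All proofs are given in the appendix.

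## 4 ALGORITHMS

### 4.1 FEATURE PRICING

A *pricing rule* for $h$ declares some partial instances *closed*, and $h$ must be constant on the instances covered by a closed one. To every other $z$, the rule assigns a nonzero vector $w^z\ge0$ supported on the undefined features of $z$. Algorithm 1 raises a load on each feature at these rates, and reads a feature once its load reaches one.

> **Algorithm 1: Evaluation by pricing**
>
> **Input:** a pricing rule for $h$, and an instance $x$ read on demand
> **Output:** $h(x)$
>
> 1. Set $z\leftarrow(*,\dots,*)$ and $\ell\leftarrow0\in\mathbb R^n$.
> 2. While $z$ is not closed:
>    - let $\delta$ be the minimum of $(1-\ell_i)/w^z_i$ over all $i$ with $w_i^z>0$, and let $i^*$ be the first index attaining it;
>    - set $\ell\leftarrow\ell+\delta w^z$;
>    - read $x_{i^*}$ and set $z_{i^*}\leftarrow x_{i^*}$.
> 3. Return the value of $h$ on the instances covered by $z$.

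The mechanism is classical. It is the pricing method of Bar-Yehuda and Even [3], in the form used by Cicalese and Laber [9] for evaluating functions with priced information [8]. We analyse it by charging the work to two opposite explanations together.

**Proposition 2.** *Assign a set $S_x\subseteq[n]$ to each instance $x$. Suppose that, whenever $z$ covers opposite instances $x,y$,*
$$w^z([n])\le c\,\big(w^z(S_x)+w^z(S_y)\big).\tag{2}$$
*Then Algorithm 1 defines a tree $T$ representing $h$, and $\mathrm{sep}_T(x,y)\le c(|S_x|+|S_y|)$ for all opposite $x,y$.*

### 4.2 DIRECT REASONS

Run each tree of $F$ on $z$ as far as possible. It either *finishes* at a leaf or *waits* for an undefined feature. Declare $z$ closed if $q$ trees have finished with the same label. Otherwise, let $w_i^z$ be the number of trees waiting for $i$.

**Theorem 1.** *Every forest $F$ of $m$ trees has an equivalent tree $T$ such that, for all opposite $x,y$,*
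$$\mathrm{sep}_T(x,y)\le\frac{m}{m+1}\big(\mathrm{quo}(x)+\mathrm{quo}(y)\big).$$
*The path of any instance in $T$ can be computed in time polynomial in $n$ and the size of $F$. In particular, if $F$ is non-constant and $k_b$ is the maximum of $\mathrm{quo}$, or of $\mathrm{dir}$, over class $b$, then*
$$D(F)\le k_0+k_1-1.$$

This answers the question of the introduction. In the best single tree for $h$, the longest direct reason has size $D(h)$. Every forest for a non-constant $h$ has a direct reason of size at least $(D(h)+1)/2$.

**Remark 1.** *The prediction can be announced without knowing $k_0$ or $k_1$. Let $r_b(z)$ be $q$ minus the number of trees finished with label $b$. At each load update, add $\delta r_b(z)$ to a counter $\Phi_b$, initially zero. If the algorithm is still running, then from update number $2\,\mathrm{quo}(x)$ onwards the smaller counter is $\Phi_{F(x)}$.*

**Discussion on the pricing rule.** Reducing the number of features read by a forest is the aim of budgeted prediction [14]. Yan's acquisition policy [17] also counts the trees that propose each feature. For our guarantee, the counts must accumulate in the loads. Take two copies of a deep tree, and three one-feature trees on three new features. Always reading the most requested feature exhausts the deep path first, although $\mathrm{quo}\le3$ whenever the three small trees agree.

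### 4.3 MAJORITARY REASONS

A pruned explanation need not contain the feature for which a tree is waiting. It must, however, meet any branch along which that tree can still change its vote. We therefore let each undecided tree pay for one such branch.

**Theorem 2.** *Every forest $F$ of $m$ trees of depth at most $d$, where $d\ge1$, has an equivalent tree $T$ such that, for all opposite $x,y$,*
$$\mathrm{sep}_T(x,y)\le\frac{dm}{m+1}\big(\mathrm{maj}(x)+\mathrm{maj}(y)\big).$$
*The path of any instance in $T$ can be computed in polynomial time.*

Since $\mathrm{maj}\le\mathrm{pmaj}$, the bound also holds for path-majoritary reasons. The algorithm never computes a minimum-size majoritary reason, which is an NP-hard task [2].

### 4.4 SUFFICIENT REASONS

A sufficient reason may fix the forest without fixing any of its trees. Here we use only the fact that $F$ is given by the sign of $\sum_{T\in F}T-m/2$, a polynomial of degree at most $d$.

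**Theorem 3.** *Let $p$ be a real polynomial of degree at most $d$ with no zero on $\{0,1\}^n$, and let $h(x)=1$ exactly when $p(x)>0$. Then some tree $T$ representing $h$ satisfies, for all opposite $x,y$,*
$$\mathrm{sep}_T(x,y)\le\frac{\pi^2}{2}\,d^2\big(\mathrm{suf}(x)+\mathrm{suf}(y)\big).$$

This also covers thresholded sums of depth-$d$ trees with real leaves, as in boosting. We claim no efficient construction in this case. The analytic ingredient is due to [12], and pricing replaces the step of their argument that loses $\log n$. Our improvement concerns explanation size, and does not apply to their smaller parameter, rational degree.

## 5 ANALYSIS OF HARD INSTANCES

### 5.1 TIGHTNESS OF THE BOUNDS

**Proposition 3.** *For all $k_0,k_1\ge1$, some forest of trees of depth at most one has $\mathrm{quo}(x)=k_{F(x)}$ for every $x$, and $D(F)=k_0+k_1-1$.*

Direct reasons require more care, because they also count every surplus vote. We need a forest whose elections are always close.

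**Proposition 4.** *For every $t\ge1$, some forest has $\mathrm{dir}(x)\le4^t+3^t$ for every $x$, and $D(F)=2\cdot4^t$.*

Forests can therefore have shorter direct reasons than all equivalent trees, and the supremum of the worst-case gain is exactly two.

**Proposition 5.** *For all $d,r\ge1$, some forest of $2r^2+1$ trees of depth at most $d$ has $\mathrm{pmaj}(x)\le r+d$ for every $x$, and $D(F)=2rd$.*

Letting $r$ grow shows that the answer to Problem 1 for forests of depth $d$ is exactly $c=d$, for both $\mathrm{maj}$ and $\mathrm{pmaj}$.

**Proposition 6.** *For every $k\ge2$, some forest of trees of depth $O(\sqrt{k\log k})$ has $\mathrm{suf}(x)\le k$ for every $x$, and $D(F)=k^2$.*

This known example [12, Remark 1] shows that $d^2$ cannot be replaced by $o(d^2/\log d)$ in Theorem 3. Theorems 1 and 2 say more about it. Although sufficient reasons of size $k$ always exist, every forest for this classifier has a direct reason longer than $k^2/2$. Every such forest of depth $O(\sqrt{k\log k})$ has an instance with $\mathrm{maj}(x)=\Omega(k^{3/2}/\sqrt{\log k})$.

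### 5.2 OTHER VOTING RULES

A *voting rule* is a non-constant monotone map $g:\{0,1\}^m\to\{0,1\}$. It is a *weighted majority* if it compares a nonnegative weighted sum of the votes with a threshold. A set of voters is *$b$-decisive* if $g=b$ whenever all its members vote $b$.

For an ensemble $h=g(T_1,\dots,T_m)$, define $\mathrm{quo}(x)$ using the $h(x)$-decisive sets whose members all vote $h(x)$. Put
$$\lambda(g)=\max_{\nu}\ \min_{X,Y}\ \big(\nu(X)+\nu(Y)\big),$$
where $\nu$ is a probability distribution on the voters, $X$ is 1-decisive and $Y$ is 0-decisive. Let $\gamma(g)$ be the maximum of $1/\lambda(g')$ over the non-constant rules $g'$ obtained from $g$ by fixing some votes, possibly none.

**Theorem 4.** *The least $c$ such that every ensemble with voting rule $g$ has an equivalent tree satisfying (1) for $\mathrm{quo}$ is $\gamma(g)$. Moreover, $\gamma(g)<1$ if and only if $g$ is a weighted majority. For the simple majority of an odd number $m$ of voters, $\gamma(g)=m/(m+1)$.*

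In particular, the constant in the pairwise bound of Theorem 1 is optimal for every odd $m$.

## 6 CONCLUSION

We compared the path explanations of a random forest with those of the best decision tree for the same classifier. Voting alone shortens the longest one by a factor of less than two. Larger gains require pruning the paths, and are limited by the depth of the trees, however many there are.

Our results are theoretical and concern depth. The resulting tree may have exponentially many leaves, and its paths need not contain the forest's short reasons. It remains open to close the $\log d$ gap for sufficient reasons, and to find an efficient pricing rule in that case.

## A PROOFS OF THE UPPER BOUNDS

**Proof of Proposition 1.** Let $X$ be the set of instances with $\mathrm{size}(x)\le k_{F(x)}$, and let $K=\lfloor c(k_0+k_1)\rfloor$. Suppose that two opposite instances of $X$ reach the same node after $K$ tests. That node is internal, since $T$ represents $F$. Their separation depth is then at least $K+1$, contradicting (1). We can therefore cut $T$ at depth $K$ and label each new leaf correctly for all instances of $X$ that reach it.

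For the second claim, take $k_0=k_1=k/\varepsilon$. The probability that $\mathrm{size}(x)>k/\varepsilon$ is at most $\varepsilon$. ∎

**Proof of Proposition 2.** Each round reads a new feature, and a fully defined $z$ is necessarily closed. The algorithm thus terminates with the correct value. Its choices depend only on the values already read, so it defines a decision tree. By the choice of $\delta$, all loads remain in $[0,1]$, and every feature read has load one.

Let $x,y$ be opposite and let $j=\mathrm{sep}_T(x,y)$. In each round $t\le j$, the two executions use the same partial instance $z_t$, which covers both, and the same step $\delta_t\ge0$. After update $j$, the loads are $\ell=\sum_{t\le j}\delta_tw^{z_t}$, and at least $j$ of them equal one. Multiplying (2) by $\delta_t$ and summing gives
$$j\le\ell([n])\le c\,\big(\ell(S_x)+\ell(S_y)\big)\le c\,(|S_x|+|S_y|).\qquad∎$$

**Proof of Theorem 1.** For each $x$, choose a quorum $M_x$ attaining $\mathrm{quo}(x)$, and let $S_x$ be the union of its paths. Let $z$ be non-closed and let $U$ be the set of waiting trees. If all $2q-1$ trees had finished, $q$ of them would agree. Hence $U\neq\emptyset$, and $w^z([n])=|U|>0$.

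Suppose that $z$ covers opposite $x,y$. If $T\in M_x$ waits for $i$, then $i\in V_T(x)\subseteq S_x$. Thus $w^z(S_x)\ge|M_x\cap U|$, and likewise for $y$. A finished tree casts the same vote on $x$ and $y$, so it belongs to at most one of $M_x,M_y$. Consequently,
$$|M_x\cap U|+|M_y\cap U|\ \ge\ 2q-(m-|U|)\ =\ |U|+1\ \ge\ \frac{m+1}{m}|U|.\tag{3}$$
This is (2) with $c=m/(m+1)$, so Proposition 2 applies. For non-constant $F$, Proposition 1 gives $1\le D(F)\le\frac m{m+1}(k_0+k_1)$, and integrality gives $D(F)\le k_0+k_1-1$.

There are at most $n$ rounds, each requiring one traversal of $F$ and one load update. The rates are integers at most $m$. Each round therefore multiplies a common denominator of the loads by at most $m$, and all numbers have polynomial length. ∎

**Proof of Remark 1.** In every round on $x$, we have $w^z(S_x)\ge|M_x\cap U|\ge r_{F(x)}(z)$. Hence $\Phi_{F(x)}\le\ell(S_x)\le\mathrm{quo}(x)$ throughout. Also $r_0(z)+r_1(z)=|U|+1$, and the first step $\delta$ is positive. After update $j$, it follows that $\Phi_0+\Phi_1>\ell([n])\ge j$. If $j\ge2\,\mathrm{quo}(x)$, the counter of the other class exceeds $\mathrm{quo}(x)$. ∎

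**Proof of Theorem 2.** Call a tree *settled* by $z$ if it is constant on the instances covered by $z$. Declare $z$ closed if $q$ trees are settled with the same label. Otherwise the set $U$ of unsettled trees is nonempty.

For $T\in U$, bypass all tests defined by $z$, keeping the consistent branch. In the resulting tree, choose a deepest node that has both labels below it. Its two subtrees are constant, with different labels. Let $A_T$ be the set of features tested from the root to this node, inclusive. They are undefined in $z$, and $1\le|A_T|\le d$.

If $z$ covers $x$ and $S$ fixes $T$ at $x$, then $S$ meets $A_T$. Indeed, by changing $x$ only on $A_T$, we can reach either subtree of the chosen node and obtain either vote.

Let $w_i^z$ be the number of $T\in U$ with $i\in A_T$, so that $0<w^z([n])\le d|U|$. Let $S_x$ attain $\mathrm{maj}(x)$, and let $M_x$ consist of $q$ trees of $F^x$ that it fixes. By the previous paragraph, $w^z(S_x)\ge|M_x\cap U|$ whenever $z$ covers $x$.

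If $z$ covers opposite $x,y$, a settled tree belongs to at most one of $M_x,M_y$, so (3) holds again. This gives (2) with $c=dm/(m+1)$. The settled trees and the sets $A_T$ are found by traversing $F$. The rates are integers at most $m$, so the running time is polynomial as before. ∎

The next lemma is not new. Up to the constant, it is the bound of [12] on minimum fractional block sensitivity. We include a proof, which uses the Chebyshev composition of [1].

**Lemma 1.** *Let $p$ have degree at most $d$, have no zero on $\{0,1\}^n$, and take both signs there. Let $a$ maximize $|p|$ on $\{0,1\}^n$. Call $B\subseteq[n]$ sensitive if flipping $a$ on $B$ changes the sign of $p$. There is $w\ge0$ with $w([n])\le\pi^2d^2/2$ and $w(B)\ge1$ for every sensitive $B$.*

*Proof.* After flipping coordinates, scaling and multilinearizing, we may assume that $a=0$, $p(0)=1$, and $|p|\le1$ on $[0,1]^n$.

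Let $\tau$ be the minimum of $w([n])$ subject to $w\ge0$ and $w(B)\ge1$ for all sensitive $B$. The dual linear program has a rational optimal solution. Clearing denominators gives, for arbitrarily large integers $K$, a list $B_1,\dots,B_N$ of sensitive sets with $N=\tau K$, such that each feature lies in at most $K$ of them.

Put $L=\lceil\pi\sqrt K/2\rceil$ and $\eta=1-\cos(\pi/L)$, so that $\eta\le\pi^2/(2L^2)\le2/K$. Let $C_L$ be the Chebyshev polynomial defined by $C_L(\cos\theta)=\cos L\theta$, and set
$$G(s)=\tfrac12\big(1-C_L(1-\eta s)\big).$$
Then $G(0)=0$, $G(1)=1$, and $0\le G\le1$ on $[0,K]$.

Define $R(u_1,\dots,u_N)$ by substituting $G\big(\sum_{j:\,i\in B_j}u_j\big)$ for the $i$th variable of $p$. It has degree at most $dL$, and $|R|\le1$ on $\{0,1\}^N$. Moreover, $R(0)=1$ and $R(e_j)<0$ for every unit vector $e_j$.

Let $\varphi(t)$ be the expectation of $R$ when its variables are independent bits of mean $t$. This is a polynomial of degree at most $dL$, with $|\varphi|\le1$ on $[0,1]$, and
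$$\varphi'(0)=\sum_j\big(R(e_j)-R(0)\big)\le-N.$$
Markov's inequality for polynomials states that a polynomial of degree $e$ bounded by 1 in absolute value on $[0,1]$ has derivative at most $2e^2$ in absolute value there. Hence $\tau K\le2d^2L^2$. Letting $K\to\infty$ gives $\tau\le\pi^2d^2/2$. ∎

**Proof of Theorem 3.** Let $S_x$ attain $\mathrm{suf}(x)$. Declare $z$ closed if $h$ is constant on the instances it covers. Otherwise, apply Lemma 1 to the restriction of $p$ by $z$. This gives an instance $a$ covered by $z$, and a nonzero vector $w^z$ on the undefined features.

Let $z$ cover opposite $x,y$, named so that $h(y)\ne h(a)$. Overwriting $a$ with the values of $y$ on $S_y$ produces an instance of class $h(y)$. The changed features are undefined in $z$, and they form a sensitive subset of $S_y$. Thus $w^z(S_y)\ge1$, and (2) holds with $c=\pi^2d^2/2$. ∎

## B PROOFS FOR SECTION 5

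A classifier on $n$ features is *evasive* if $D(h)=n$. Equivalently, an adversary can answer queries so that its value stays undetermined until the last feature is read. Conjunctions and disjunctions are evasive, and negation preserves evasiveness.

We use the standard fact that $g(h_1,\dots,h_r)$ is evasive when $g$ and all $h_i$ are evasive and the $h_i$ have disjoint features. To see this, play the adversary of $h_i$ inside block $i$. When the last feature of that block is read, give $h_i$ the value chosen by the adversary of $g$. As long as some block is incomplete, $g$ is undetermined, and the incomplete blocks can take either value independently.

Below, a term is represented by the tree that tests its literals in order until one fails. Swapping the leaf labels represents its negation.

**Proof of Proposition 3.** Let $n=k_0+k_1-1$. Take the trees $x_1,\dots,x_n$, together with $k_0$ constant-1 trees and $k_1$ constant-0 trees. Then $m=2n+1$ and $q=k_0+k_1$. A quorum for class $b$ needs $k_b$ non-constant trees, and that many suffice. An adversary who answers with $k_1-1$ ones and $k_0-1$ zeros leaves the class undetermined after $n-1$ queries. ∎

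**Proof of Proposition 4.** We use a function from [15, 13]. Let $f(u_0,u_1,u_2,u_3)$ be the common value of $u_1,u_2,u_3$ if they agree, and $u_0$ otherwise.

The function $f$ is evasive. If $u_0$ is read first, answering 1 leaves $u_1\vee u_2\vee u_3$. Otherwise we may assume by symmetry that $u_1$ is read first, and answering 0 leaves $u_0\wedge(u_2\vee u_3)$. Both are evasive.

The terms $u_1\bar u_2$, $u_2\bar u_3$ and $u_3\bar u_1$ partition the non-constant triples. Extend each by $u_0$ and by $\bar u_0$, and add $u_1u_2u_3$ and $\bar u_1\bar u_2\bar u_3$. This partitions $\{0,1\}^4$ into terms of three literals, on each of which $f$ is constant.

Let $f_1=f$, and obtain $f_t$ by applying $f$ to four disjoint copies of $f_{t-1}$. Then $f_t$ is evasive on $4^t$ features. Its domain is partitioned into terms of $3^t$ literals on which it is constant. Indeed, in each term for $f$, replace every literal in all possible ways by a term for $f_{t-1}$ with the required value.

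Let $A_1,\dots,A_r$ be the terms on which $f_t(u)=1$, and let $B_1,\dots,B_r$ be their copies on new features $v$. Take the forest
$$A_1,\dots,A_r,\quad\neg B_1,\dots,\neg B_r,\quad1.$$
Here $q=r+1$. At most one $A_i$ and at most one $B_j$ hold, so the number of votes for 1 is $r+1+f_t(u)-f_t(v)$. Hence $F=f_t(u)\vee\neg f_t(v)$, which is evasive, and $D(F)=2\cdot4^t$.

Apart from at most one $A_i$, the trees voting 1 read only $v$. Apart from at most one $\neg B_j$, the trees voting 0 read only $u$. In both cases the direct reason has at most $4^t+3^t$ features. ∎

**Proof of Proposition 5.** Let $A_1,\dots,A_r,B_1,\dots,B_r$ be conjunctions of $d$ features each, all disjoint. Take $r$ copies of each $A_i$, one copy of each $\neg B_j$, and $r^2-r+1$ constant-1 trees. Then $m=2r^2+1$ and $q=r^2+1$. The number of votes for 1 is
$$q+r\sum_iA_i-\sum_jB_j.$$
Thus $F=\big(\bigvee_iA_i\big)\vee\neg\big(\bigvee_jB_j\big)$, which is evasive on $2rd$ features. There are three cases.

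- If some $A_i$ holds, its $d$ features fix $r$ votes for 1. With the constant trees, this makes $q$.
- If no $B_j$ holds, the first zero of each $B_j$ gives $r$ features that fix $r$ votes for 1. With the constant trees, this again makes $q$.
- Otherwise $F=0$. The first zero of each $A_i$ and the features of one true $B_j$ fix $r^2+1$ votes for 0, using $r+d$ features.

In every case, each chosen feature lies on the path of a tree voting $F(x)$. Hence $\mathrm{pmaj}(x)\le r+d$. ∎

**Proof of Proposition 6.** Let $h$ be the disjunction of $k$ disjoint conjunctions of $k$ features. It is evasive. A true conjunction, or one zero from each conjunction, fixes it, so $\mathrm{suf}\le k$.

A conjunction of $k$ features is approximated within $\varepsilon\le1/3$ on $\{0,1\}^k$ by a polynomial of degree $O(\sqrt{k\log(1/\varepsilon)})$ [11, 6]. Sum these approximations with $\varepsilon=1/(3k)$ and subtract $1/2$. The result is at least $1/6$ when $h=1$, and at most $-1/6$ when $h=0$. A small perturbation and a scaling give a multilinear polynomial $p$ with the same signs and integer coefficients.

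For each monomial with coefficient $\alpha$, take $|\alpha|$ copies of its tree, negated if $\alpha<0$. The number of votes for 1 is $p(x)$ plus a constant. Adding constant trees places the majority threshold between the values $p=0$ and $p=1$, so the forest represents $h$. ∎

**Proof of Theorem 4.** *Upper bound.* Choose $M_x$ and $S_x$ attaining $\mathrm{quo}(x)$. Given $z$, fix the votes of the finished trees, and let $g'$ be the resulting rule on the set $U$ of waiting trees. Declare $z$ closed if $g'$ is constant. Otherwise choose $\nu$ attaining $\lambda(g')$, and let $w_i^z$ be the $\nu$-weight of the trees waiting for $i$.

If $z$ covers $x$, then $M_x\cap U$ is $h(x)$-decisive for $g'$, and $w^z(S_x)\ge\nu(M_x\cap U)$. For opposite $x,y$ covered by $z$, we obtain
$$w^z(S_x)+w^z(S_y)\ge\lambda(g')\ge1/\gamma(g).$$
Since $w^z([n])=1$, Proposition 2 applies with $c=\gamma(g)$.

*Lower bound.* Choose $g'$ attaining $\gamma(g)$, with voter set $U$, and realize the fixed votes by constant trees. Fix an integer $N\ge1$. Give each voter $i\in U$ private features $s_{i,j},v_{i,j}$ for $1\le j\le N+1$. Its tree reads $s_{i,1},s_{i,2},\dots$ until it finds a 1, at position $j$ say, and then outputs $v_{i,j}$. If it finds none, it outputs 0.

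Let $T$ be any tree equivalent to this ensemble. Let $Q$ consist of the first $N$ features that $T$ reads on the all-zero instance, completed arbitrarily to size $N$ if it reads fewer. Let $n_i$ count the features of voter $i$ in $Q$. For some $j_i\le n_i+1$, neither $s_{i,j_i}$ nor $v_{i,j_i}$ lies in $Q$.

Apply the definition of $\lambda(g')$ to the distribution $\nu(i)=n_i/N$. It gives a 1-decisive set $X$ and a 0-decisive set $Y$ for $g'$ with
$$\sum_{i\in X}n_i+\sum_{i\in Y}n_i\le\lambda(g')N.$$
Let $x$ be zero except that $s_{i,j_i}=v_{i,j_i}=1$ for $i\in X$. Let $y$ be zero except that $s_{i,j_i}=1$ for $i\in Y$. Then $h(x)=1$ and $h(y)=0$. Both instances vanish on $Q$, so $\mathrm{sep}_T(x,y)>N$.

By monotonicity, $X$ together with the constant-1 trees is 1-decisive for $g$, and $Y$ together with the constant-0 trees is 0-decisive. The path of a voter $i\in X$ on $x$, or $i\in Y$ on $y$, has $j_i+1\le n_i+2$ features. Hence
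$$\mathrm{quo}(x)+\mathrm{quo}(y)\le\lambda(g')N+4m.$$
Any valid constant thus satisfies $c\ge N/(\lambda(g')N+4m)$. Letting $N\to\infty$ gives $c\ge\gamma(g)$.

*Characterization.* The 1-decisive sets are the winning coalitions, and the 0-decisive sets are the complements of the losing ones. Thus $\lambda(g)>1$ exactly when some $\nu$ gives every winning coalition more weight than every losing one, that is, when $g$ is a weighted majority. Non-constant restrictions of weighted majorities are again weighted majorities. Hence $\gamma(g)<1$ exactly for these rules.

For simple majority, the $q$ lightest voters have weight at most $q/m$, and they are decisive for either class. So $\lambda(g)\le2q/m$ and $\gamma(g)\ge m/(m+1)$. Theorem 1 gives the reverse inequality. ∎
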